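# The Nonlinear PCA Learning Rule and Asymmetrical Sources - A Sharp Lower Bound on Crosstalk

Claude

*Autonomous unpublished manuscript*

## Abstract

Oja's stability theorem for the nonlinear PCA learning rule assumes symmetrical sources. We study how much of it survives without symmetry, for the averaged rule with $n$ neurons and $n$ whitened independent sources. Crosstalk is measured as the fraction of output power due to wrong sources, summed over the neurons. Suppose that the activation function is a hyperbolic tangent or an odd power, and that the source distributions come from a fixed finite set for which the activation has nonzero mean at every scale. Under mild regularity conditions, every stationary point then has crosstalk at least $1-O(n^{-1/2})$, however weak the asymmetry is. The constant 1 is sharp. For many identically distributed sources satisfying a centered form of Oja's conditions, with nonnegative mean slope, we find an asymptotically stable stationary point. To leading order, its crosstalk is an explicit function of $nM^2$, where $M$ is the mean activation. This function rises from 0 to 1 as the weight matrix loses one dimension. With few sources the failure can be complete. For a cubic activation we construct two sources whose symmetrized versions are stably separated, but for which the weights, started from any orthogonal matrix, rotate forever.

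## 1 Introduction

The nonlinear PCA network [11, 7] is a layer of neurons with linear outputs $y=W^Tx$ and an activation function $g$, applied to each element of $y$. Its learning rule is

$$W_{k+1}=W_k+\mu_k[x_k-W_kg(y_k)]g(y_k)^T. \tag{1}$$

We study its use for signal separation in the following setting.

**Assumption 1.** The input $x$ is an orthogonal transformation of a vector $u$ whose $n$ elements, the sources, are independent with zero mean and unit variance. There are $n$ neurons.

Let $Z$, with columns $z_j$, be the weight matrix in the coordinates of the sources, so that $y=Z^Tu$. The averaged form of (1) is

$$dZ/dt=G-ZH,\qquad G=E\{ug(y)^T\},\quad H=E\{g(y)g(y)^T\}. \tag{2}$$

All results below concern this equation.

Oja [10, Theorem 1] proved the following. Let the sources be *symmetrical*, and let $g$ be odd and twice differentiable. Put

$$B_i=E\{g^2(\alpha_iu_i)\},\qquad C_i=E\{g'(\alpha_iu_i)\},\qquad F_i=E\{u_ig(\alpha_iu_i)\},$$

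and choose the scales $\alpha_i$ so that $F_i=\alpha_iB_i$. Then $\mathrm{diag}(\alpha_1,\dots,\alpha_n)$ is asymptotically stable if

$$E\{u_i^2g'(\alpha_iu_i)\}-2\alpha_iE\{u_ig(\alpha_iu_i)g'(\alpha_iu_i)\}-B_i<0 \tag{3}$$

for all $i$, and the eigenvalues of

$$\begin{pmatrix}C_j-\alpha_iC_jF_i-B_j&-\alpha_iC_iF_j\\-\alpha_jC_jF_i&C_i-\alpha_jC_iF_j-B_i\end{pmatrix} \tag{4}$$

have negative real parts for all $i\ne j$. The statement in [10] also lists $i=j$, but its proof uses only distinct indices.

Signals such as the images separated in [10] have no reason to be symmetrical. It is classical that nonlinear decorrelation requires nonlinear outputs of zero mean [1], [6, Ch. 12], so some bias is to be expected. Rules in which one factor is linear, such as that of [2], keep the separating points stationary without symmetry; see [5] for a recent account of stability in ICA. The analysis of the nonlinear PCA criterion in [8] works with orthogonal weights, a constraint that (1) does not impose. Other known failures of ICA learning come from spurious fixed points [12] or from errors in the weight updates [3]. We know of no earlier lower bound for the error of (2) with asymmetrical sources, and of no stability theorem for that case with many sources.

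We measure the error by the *crosstalk*

$$\chi(Z)=\min_\pi\sum_{j=1}^n\left(1-\frac{z_{\pi(j)j}^2}{|z_j|^2}\right), \tag{5}$$

where $\pi$ runs over permutations and a zero column contributes 1. The $j$-th term is the fraction of the power of $y_j$ that does not come from its assigned source. Thus $\chi=0$ means exact separation, and one output lost completely costs $\chi=1$.

The purpose of this paper is to determine how far the symmetry assumption can be relaxed. Theorems 1 and 2 show that, when the activations have nonzero means, a large network cannot keep its crosstalk appreciably below 1. Theorem 3 shows that this bound is attained at a stable point for identically distributed sources that satisfy suitable stability conditions. Theorem 4 shows that for two sources there may be no approximately separating stationary point at all.

Section 2 explains the mechanism in a case that can be solved exactly. Section 3 states the theorems and applies them to polynomial and sigmoidal activations. Section 4 gives conclusions, and the proofs are in the Appendix.

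## 2 Asymmetrical binary sources: an example

Let $\mathbf 1$ be the vector of ones, and write

$$P=\mathbf 1\mathbf 1^T/n,\qquad Q=I-P,\qquad \bar u=\mathbf 1^Tu/n .$$

**Example 1.** Let the sources have a common distribution on two points, and let $g$ be the sign function. Then $g(u_j)=M+Fu_j$, where $M=E\{g(u_j)\}$ and $F=\sqrt{1-M^2}$.

Consider $Z=aQ+\zeta P$ with $0<\zeta\le a$. The output $y_j=au_j-(a-\zeta)\bar u$ always has the sign of $u_j$. Hence $G=FI$ and $H=F^2I+nM^2P$, and

$$Z=\frac1F\,Q+\frac{F}{F^2+nM^2}\,P \tag{6}$$

is a stationary point.

For $M=0$ this is a separating matrix. For any fixed $M\ne0$ and large $n$, it is close to the singular matrix $Q/F$. Each linear output is then nearly proportional to $u_j-\bar u$, so a fraction of about $1/n$ of its power is crosstalk. The total tends to 1, whatever the value of $M$.

The cause can be seen by writing

$$H=\Sigma+mm^T,\qquad m=E\{g(y)\},\quad \Sigma=\mathrm{Cov}\{g(y)\}. \tag{7}$$

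Nonzero means give $H$ an eigenvalue of order $n$, an effect well known in supervised learning [9]. The rule tries to reconstruct the zero-mean vector $u$ by $Zg(y)$, whose mean is $Zm$. It has no bias weights, so it can remove this mean only by making $Z$ nearly singular.

## 3 Analysis of the learning rule without symmetry

### 3.1 Lower bounds

**Theorem 1.**

(a) Let $g$ be any function and $Z$ any stationary point of (2) at which $H$ is finite. Put $\nu_j=|z_j|m_j$. If $\nu\neq0$, then

$$\sqrt{\chi(Z)}\ge1-\frac1{2|\nu|}. \tag{8}$$

(b) Let the distribution of each source belong to a fixed finite set, and assume one of the following:

1. $g(y)=\tanh(\beta y)$ with $\beta>0$, and each distribution in the set has no atom at 0, has $E\{\mathrm{sign}(u)\}\ne0$, and has $E\{\tanh(au)\}\ne0$ for all $a>0$.
2. $g(y)=y^s$ with $s$ odd, and each distribution in the set has $E\{u^{2s}\}<\infty$ and $E\{u^s\}\ne0$.

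Then there is a constant $K$ such that, for all $n$, every stationary point satisfies

$$\chi(Z)\ge1-K/\sqrt n. \tag{9}$$

No assumption is made about the stability of $Z$ or the size of its columns. If the column norms are controlled, the rate improves and the bound extends to moving solutions. For this and for Section 3.2 we need some regularity.

**Assumption 2.** The function $g$ is smooth, and it and each of its derivatives grow at most polynomially. Each moment of the sources has a finite bound independent of $i$ and $n$.

Here $g$ need not be odd.

**Theorem 2.** Let Assumption 2 hold, and fix $0<a_1<a_2$ and $\gamma>0$. Suppose that at least $\gamma n$ of the sources satisfy $|E\{g(au_i)\}|\ge\gamma$ whenever $a_1\le|a|\le a_2$. Then there is a constant $K$ such that, for $n\ge K$, no solution of (2) can satisfy

$$a_1\le|z_j(t)|\le a_2\ \text{ for all } j,\qquad \chi(Z(t))\le1-K/n$$

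throughout a time interval of length $K(\log n)/n$.

**Note 1.** In particular, stationary points with such column norms have $\chi>1-K/n$. A network started at an exactly separating matrix leaves the region described in the theorem almost at once.

### 3.2 The many-source case

Now let all sources have the distribution of one variable $u$. Define

$$M(a)=E\{g(au)\},\quad V(a)=\mathrm{Var}\{g(au)\},\quad F(a)=E\{ug(au)\},\quad C(a)=E\{g'(au)\}.$$

When no argument is shown, these functions and their derivatives are evaluated at the number $\alpha$ of the next theorem.

**Theorem 3.** Let Assumption 2 hold. Assume that, for some $\gamma>0$ and some $\alpha\in[\gamma,1/\gamma]$:

1. $F=\alpha V$;
2. $A:=F'-V-\alpha V'\le-\gamma$;
3. $0\le C\le V-\gamma$.

Put $\Delta=F-\alpha C>0$ and $\tau=nM^2$. Let $\zeta_\tau\in(0,\alpha]$ be the unique positive root of

$$\psi(\zeta):=C+\frac\Delta\zeta-(V-F^2)-(\Delta+C\zeta)^2=\tau. \tag{10}$$

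Then, for $n\ge n_0$, equation (2) has an asymptotically stable stationary point

$$Z=aQ+\zeta P,\qquad a=\alpha+O(1/n),\quad\zeta=\zeta_\tau(1+O(n^{-1/2})). \tag{11}$$

The eigenvalues of the linearized equation have real parts at most $-c<0$, and

$$\chi(Z)=(1-\zeta_\tau/\alpha)^2+O(n^{-1/2}). \tag{12}$$

The constants $n_0$, $c$ and those in the error terms depend only on $g$, $\gamma$ and the moment bounds.

**Note 2.** If $M=0$, conditions 1 and 2 are Oja's scale equation and (3), and $C<V$ is the stability condition in his Corollary 1. In general, the second moment of the activation is replaced by its variance.

The condition $C<V$ cannot be reversed. For $n\geq3$, any stationary point $aQ+\zeta P$ with $a=\alpha+O(1/n)$ and bounded $\zeta$ has an eigenvalue $C-V+O(1/n)$. This is shown in the Appendix.

**Note 3.** Since the constants are uniform, the distribution may vary with $n$. The crosstalk (12) tends to zero if and only if $nM^2\to0$. Thus the amount of asymmetry that can be tolerated is $M=o(n^{-1/2})$.

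**Corollary 1.** Fix a distribution satisfying the assumptions of Theorem 3, with $M\ne0$. Then the stable point (11) has

$$\chi(Z)=1+O(1/n),\qquad \frac a\zeta\sim\frac{nM^2}{V-C}.$$

The ratio $a/\zeta$ is the condition number of the weight matrix. Each output becomes asymptotically pure, but the matrix becomes singular.

We apply the results to the two families of activations considered in [10].

1. *Polynomials.* For $g(y)=y^3$,

$$\alpha^4=\frac{E\{u^4\}}{E\{u^6\}-(E\{u^3\})^2},\qquad A=-4\alpha^2E\{u^4\},\qquad V-C=\alpha^2(E\{u^4\}-3).$$

Theorems 1–3 therefore apply to every distribution with finite moments, positive kurtosis and nonzero skewness. The centered exponential distribution is an example.

2. *Hyperbolic tangents.* Let $g(y)=\tanh(\beta y)$ with any $\beta>0$. Let $u$ be the standardized version of a variable with density $(1+\epsilon t)/2$ on $[-1,1]$.

For $\epsilon=0$, the function $F(a)/a$ decreases from $\beta$ to 0 and $V(a)$ increases from 0 to 1, both with nonzero derivative. So there is a unique $\alpha>0$ with $F=\alpha V$, and $A<0$. Integration by parts gives

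$$V=F/\alpha=E\{\tfrac12(3-u^2)g'(\alpha u)\}>C>0,$$

because both factors decrease with $|u|$ and the first has mean 1. By the implicit function theorem, the three conditions persist for small $\epsilon>0$.

For such $\epsilon$, let $p$ be the density of $u$. On $t>0$, the difference $p(t)-p(-t)$ changes sign once, from positive to negative, and $\int_0^\infty t(p(t)-p(-t))\,dt=0$. Since $\tanh(at)/t$ and $1/t$ are strictly decreasing, $E\{\tanh(au)\}$ and $E\{\mathrm{sign}(u)\}$ are positive. Theorems 1–3 all apply.

Thus any sufficiently small fixed tilt of the uniform density changes the least crosstalk of a stationary point from 0 to $1+o(1)$ as $n\to\infty$. In particular, the constant 1 in (9) cannot be increased.

### 3.3 The two-source case

One might hope that, for a fixed number of sources, asymmetry merely displaces the stable point. The next result shows that the point can disappear.

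**Theorem 4.** Let $n=2$ and $g(y)=y^3$. Let both sources have third moment $\epsilon$ and sixth moment 15. Let their fourth moments be $3+\kappa_i$, where

$$\kappa_1=\epsilon^7+\epsilon^4,\qquad\kappa_2=\epsilon^7-\epsilon^4. \tag{13}$$

For every $\delta\in(0,1)$ and all sufficiently small $\epsilon>0$, the following hold.

1. Conditions (3) and (4), the latter for $i\ne j$, are satisfied. Hence the symmetrized sources have an asymptotically stable separating matrix.
2. At every stationary point for the given sources, either a column of $Z$ is zero, or the correlation of $y_1$ and $y_2$ exceeds $1-\delta$ in absolute value.
3. Every solution starting from an orthogonal matrix tends to an attracting periodic orbit. Along it, the two columns stay nearly orthogonal and turn through a full circle.

**Note 4.** Such sources exist with smooth densities arbitrarily close to the Gaussian. Take seven smooth, compactly supported functions dual to $1,t,\dots,t^6$, and add a small linear combination of them to the Gaussian density. The two kurtoses have opposite signs, which condition (4) permits.

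## 4 Conclusions

The symmetry assumption in Oja's theorem cannot be removed, and its cost can be stated exactly. Under the conditions of Corollary 1, a large network gives up one dimension of its input and spreads one unit of crosstalk over its outputs. Theorem 1 shows, for tanh and power activations and the source classes stated there, that no stationary point does asymptotically better. With two sources, the weights may never settle.

The proofs attribute the loss of a dimension to the term $mm^T$ in (7). If the mean is subtracted from the activations, then $H$ is replaced by $\Sigma$, and suitably scaled diagonal matrices are again stationary.

The lower bounds allow different source distributions, but attainment and stability have been proved only for identical ones. The stability in Theorem 3 is local.

## 5 APPENDIX

Below, $K$ and $c$ are positive constants that may change from line to line. For matrices, $\|\cdot\|$ is the Frobenius norm and $\langle\cdot,\cdot\rangle$ is its inner product. For random variables, $\|\cdot\|_p$ is the $L^p$ norm. We use the following consequence of the Marcinkiewicz–Zygmund inequality: if $p\ge2$ and the $p$-th moments of the sources are bounded, then

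$$\|v^Tu\|_p\le K|v|, \tag{14}$$

with $K$ independent of $n$.

**Proof of Theorem 1.** A zero column gives $\chi\ge1$, so assume there is none. Put $r_j=|z_j|$. Let $\hat Z$ have columns $\hat z_j=z_j/r_j$, and let $\sigma\le1$ be its smallest singular value. Number the neurons so that the identity attains the minimum in (5). Put $s_j^2=1-\hat z_{jj}^2$, so that $\chi=\sum s_j^2$.

Choose a unit vector $v$ with $|\hat Z^Tv|=\sigma$. If $e_j$ is the $j$-th coordinate vector, then $e_j-\hat z_{jj}\hat z_j$ has length $s_j$. Hence $|v_j|\le|v^T\hat z_j|+s_j$, and the triangle inequality gives

$$\sqrt\chi\ge1-\sigma. \tag{15}$$

This holds for every matrix without zero columns.

(a) Put $h_j=r_jg(y_j)$ and $\hat u=Zg(y)=\hat Zh$. Stationarity means that $E\{(u-\hat u)h^T\}=0$. Thus $\hat u_i$ is the orthogonal projection of $u_i$ onto the span of the $h_j$. For every unit vector $v$, it follows that

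$$E\{(v^T\hat u)^2\}\le1,\qquad E\{(v^Tu-2v^T\hat u)^2\}=1. \tag{16}$$

The variable $v^Tu-2v^T\hat u$ has mean $-2v^T\hat Z\nu$. Hence $|\hat Z\nu|\le1/2$, so $\sigma\le1/(2|\nu|)$, and (15) gives (8).

(b) We may assume that $\chi<1$ and, by (15), that $\sigma>n^{-1/2}$. The first relation in (16) then gives $\|h_j\|_2\le\sqrt n$. Since $g$ is odd, we may change column signs to make $\hat z_{jj}>0$. Then $|\hat z_j-e_j|\le\sqrt2s_j$.

We claim that there are $\delta,c_1>0$ such that

$$s_j\le\delta\ \Longrightarrow\ |E\{u_jh_j\}|\ge c_1\|h_j\|_2. \tag{17}$$

We also claim that, for any $r_0>0$, after decreasing $\delta$ there is $c_2>0$ such that

$$s_j\le\delta,\ r_j\ge r_0\ \Longrightarrow\ |\nu_j|\ge c_2\|h_j\|_2. \tag{18}$$

For powers, the restriction on $r_j$ is unnecessary.

To prove the claims, note that $h_j$ is a positive multiple of $g_{r_j}(\hat z_j^Tu)$, where $g_r(t)=g(rt)/g(r)$. For powers, $g_r(t)=t^s$. For tanh, put $s=1$ and extend the family by $g_0(t)=t$ and $g_\infty(t)=\mathrm{sign}(t)$. In both cases $|g_r(t)|\le\max(1,|t|)^s$, and $g_r(t)$ is jointly continuous for $r\in[0,\infty]$ and $t\ne0$. For powers it is continuous at $t=0$ too.

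If a claim failed, there would be a sequence of counterexamples with $s_j\to0$, with $r_j\to r\in[0,\infty]$, and with a fixed distribution of $u_j$. By (14), $\|\hat z_j^Tu-u_j\|_{2s}\to0$. Uniform integrability then gives $\|g_{r_j}(\hat z_j^Tu)-g_r(u_j)\|_2\to0$. But $E\{u_jg_r(u_j)\}>0$ for all $r$. Also $E\{g_r(u_j)\}\ne0$ for $r>0$, and for all $r$ in the case of powers. This is a contradiction, and the claims follow.

Take $r_0=c_1^2/4$. Fewer than $\delta^{-2}$ indices have $s_j>\delta$. For each of the others, the projection property and (17) give $E\{\hat u_j^2\}\ge c_1^2$. Therefore

$$c_1^2(n-\delta^{-2})\le E\{|\hat u|^2\}=E\{u^T\hat u\}=\sum_jE\{(\hat z_j^Tu)h_j\}\le\sum_j\|h_j\|_2.$$

In the last sum, the indices with $s_j>\delta$ contribute at most $\delta^{-2}\sqrt n$. Those with $\|h_j\|_2\le r_0$ contribute at most $c_1^2n/4$. For large $n$, the remaining indices therefore contribute at least $c_1^2n/2$.

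Each remaining index satisfies the conclusion of (18), because $r_j\ge\|h_j\|_2$ in the tanh case. Hence $\sum|\nu_j|\ge cn$ and $|\nu|\ge c\sqrt n$. Now (8) gives (9). Small $n$ are covered by increasing $K$. ∎

**Proof of Theorem 2.** Consider an interval on which the column bounds hold and $\chi\le1$. At each instant, with the optimal assignment $\pi$, the matrix $Z$ is a scaled permutation matrix plus a matrix of bounded Frobenius norm. So its operator norm is bounded.

Let $f$ be $g$ or $g'$. The mean value theorem, Hölder's inequality and (14) give

$$f(y_j)=f(\pm r_ju_{\pi(j)})+\xi_j,\qquad\sum_j\|\xi_j\|_2^2\le K\chi\le K. \tag{19}$$

The leading terms are independent, so $\mathrm{Cov}\{f(y)\}$ has bounded operator norm. Because $u$ is centered and white, the same holds for $E\{uf(y)^T\}$. Thus $N=G-Z\Sigma$ and $\Gamma=E\{ug'(y)^T\}$ have bounded operator norms. Also, (19) and the hypothesis give $|m_j|\le K$ and $|m|^2\ge cn$ for large $n$.

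Put $w=Zm$, so that $dZ/dt=N-wm^T$. With subscripts denoting columns,

$$dm_j/dt=\Gamma_j^T(N_j-m_jw),\qquad\text{hence}\qquad|dm/dt|\le K\sqrt n+K|w|.$$

Now $dw/dt=-|m|^2w+Nm+Z\,dm/dt$. For large $n$ this implies

$$d|w|/dt\le-cn|w|+K\sqrt n.$$

Initially $|w|\le K\sqrt n$. After a time $K(\log n)/n$ we therefore have $|w|\le K/\sqrt n$, and so

$$\sigma\le|w|/|\nu|\le K/n.$$

By (15), $\chi\ge1-2K/n$ at that time. A larger constant in the statement gives the theorem. ∎

**Proof of Theorem 3.** Write $Z=aQ+\zeta P=aI+bP$ with $b=\zeta-a$, so that $y_j=au_j+b\bar u$. The numbers $a,b$ range over a bounded set.

*Expansions.* Let $v$ consist of at most three sources. Let $f(v,t)$ be smooth, with it and its derivatives polynomially bounded. Then

$$E\{f(v,b\bar u)\}=E\{f(v,0)\}+O(1/n). \tag{20}$$

This follows from Taylor's formula in $t$, because $\|\bar u\|_p=O(n^{-1/2})$ and $E\{\bar u\mid v\}$ is the sum of the elements of $v$ divided by $n$.

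If $u_l$ is not in $v$, then

$$E\{u_lf(v,b\bar u)\}=\frac bnE\{\partial_tf(v,0)\}+O(n^{-2}). \tag{21}$$

To see this, expand in the term $bu_l/n$ of $b\bar u$, use independence, and apply the argument for (20) to the first derivative.

*The stationary point.* By permutation symmetry,

$$G=G_\perp Q+G_\parallel P,\qquad\Sigma=\Sigma_\perp Q+\Sigma_\parallel P,\qquad m=m_0\mathbf 1.$$

Equations (20) and (21) give, each with error $O(1/n)$,

$$G_\perp\approx F(a),\quad G_\parallel\approx F(a)+bC(a),\quad\Sigma_\perp\approx V(a),\quad m_0\approx M(a).$$

Taylor's formula and (14) also show that $\sum_jg(y_j)$ differs from $\sum_j[g(au_j)+bC(a)u_j]$ by $O(1)$ in $L^2$. Since $\Sigma_\parallel=n^{-1}\mathrm{Var}\{\sum_jg(y_j)\}$, we obtain

$$\Sigma_\parallel=V(a)-F(a)^2+(F(a)+bC(a))^2+O(n^{-1/2}).$$

Stationarity is equivalent to the two equations

$$G_\perp-a\Sigma_\perp=0,\qquad G_\parallel-\zeta(\Sigma_\parallel+nm_0^2)=0. \tag{22}$$

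Note that $\Delta=\alpha(V-C)\ge\gamma^2$ and $\psi(\alpha)=0$. Since $C\ge0$, the function $\psi$ increases with $1/\zeta$, with slope at least $\Delta$. This proves that $\zeta_\tau$ exists and is unique, and that $\psi(2\alpha)\le-\Delta/(2\alpha)$.

Consider the rectangle $|a-\alpha|\le K_1/n$, $0\le\zeta\le2\alpha$. The first expression in (22) is

$$A(a-\alpha)+O((a-\alpha)^2)+O(1/n),$$

with constants independent of $K_1$. For a large fixed $K_1$ and large $n$, it has opposite signs on the two edges $a=\alpha\pm K_1/n$. The second expression is $\Delta+O(1/n)$ at $\zeta=0$, and at most $-\Delta+O(n^{-1/2})$ at $\zeta=2\alpha$. By the Poincaré–Miranda theorem, the two have a common zero in the rectangle, and there $\zeta>0$.

At this zero, $nm_0^2=\tau+O(n^{-1/2}(1+\tau))$. Dividing the second equation by $\zeta$ gives

$$\psi(\zeta)=\tau+O(n^{-1/2}(1+\tau))+O(1/(n\zeta)).$$

On $(0,2\alpha]$ we have $\psi(\zeta)=\Delta/\zeta+O(1)$. So both $1/\zeta$ and $1/\zeta_\tau$ lie between constant multiples of $1+\tau$. The slope bound on $\psi$ now gives (11). Direct substitution in (5) gives

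$$\chi=(1-\zeta/a)^2+O(1/n), \tag{23}$$

and hence (12).

Put $q=\Delta+C\zeta$ and $\Delta_n=G_\parallel-C\zeta=\Delta+O(1/n)$. The second equation in (22) yields

$$\Sigma_\parallel+nm_0^2-C=\Delta_n/\zeta,\qquad|m|\le K\zeta^{-1/2}. \tag{24}$$

*Linearization.* A deviation $\Xi$ from $Z$ obeys the linearized equation

$$d\Xi/dt=\delta G-\Xi H-Z\,\delta\Sigma-Z\,\delta m\,m^T-Zm\,\delta m^T. \tag{25}$$

Let $D$ be the diagonal part of $\Xi$. Let $R$ denote any matrix of norm $O(n^{-1/2}\|\Xi\|)$.

First, $\delta G_{ij}=\sum_lE\{u_iu_lg'(y_j)\}\Xi_{lj}$. By (20) and (21), the coefficient is

- $F'+O(1/n)$ if $i=l=j$;
- $C+O(1/n)$ if $i=l\ne j$;
- $O(1/n)$ if exactly one of $i,l$ equals $j$;
- $O(n^{-2})$ if all three indices differ.

For each fixed $j$, the errors form a matrix of norm $O(n^{-1/2})$. Therefore

$$\delta G=C\Xi+(F'-C)D+R. \tag{26}$$

Second, $\delta\Sigma=\Lambda+\Lambda^T$, where

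$$\Lambda_{jk}=\sum_iE\{(g(y_j)-m_0)g'(y_k)u_i\}\Xi_{ik}.$$

This coefficient is

- $V'/2+O(1/n)$ if $i=j=k$;
- $CF+O(1/n)$ if $i=j\ne k$;
- $O(1/n)$ if exactly one of $i,j$ equals $k$;
- $bC^2/n+O(n^{-2})$ if all three indices differ.

Since $F+bC=q+O(1/n)$, the same estimate of the errors gives

$$\Lambda=C(FQ+qP)\Xi+(V'/2-CF)D+R. \tag{27}$$

Third, $\delta m_j=\sum_lE\{u_lg'(y_j)\}\Xi_{lj}$. The coefficient is $O(1)$ for $l=j$ and $O(1/n)$ otherwise.

Split $\Xi$ into the four orthogonal parts

$$X=Q\Xi Q,\quad Y=P\Xi Q,\quad U=Q\Xi P,\quad S=P\Xi P.$$

The diagonals of $Y,U,S$ and the matrices $PD,DP$ are all of type $R$. Hence $D=\mathrm{diag}(X)+R$ and $D=QDQ+R$. Moreover,

$$|\delta m|\le K\eta,\qquad\text{where}\quad\eta=\|X\|+n^{-1/2}\|\Xi\|.$$

Substitute (24), (26) and (27) in (25), using $Zm=\zeta m$ and $Qm=0$. We obtain

$$\begin{aligned}
dX/dt&=-(V-C)X-\alpha CF(X+X^T)+(F'-C-\alpha V'+2\alpha CF)QDQ+R,\\
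dY/dt&=-(V-C)Y-\zeta C(qY+FU^T)+O(\eta),\\
dU/dt&=-(\Delta_n/\zeta)U-\alpha C(FU+qY^T)+O(\zeta^{-1/2}\eta),\\
dS/dt&=-(\Delta_n/\zeta+2\zeta Cq)S+O(\eta).
\end{aligned} \tag{28}$$

*Stability.* We have $F=\alpha V\geq\gamma^2$, $C\ge0$ and $\langle X,X+X^T\rangle\ge2\|\mathrm{diag}(X)\|^2$. The first equation in (28) therefore gives

$$\begin{aligned}
\tfrac12\,d\|X\|^2/dt&\le-(V-C)\|X-\mathrm{diag}(X)\|^2+A\|\mathrm{diag}(X)\|^2+Kn^{-1/2}\|\Xi\|^2\\
&\le-\gamma\|X\|^2+Kn^{-1/2}\|\Xi\|^2.
\end{aligned}$$

For the other three parts, put

$$L=\alpha q\|Y\|^2+\zeta F\|U\|^2+\zeta\|S\|^2.$$

In $\frac12dL/dt$, the terms coupling $Y$ and $U$ combine into $-\alpha\zeta C\|qY+FU^T\|^2\le0$. The weight $\zeta$ absorbs the factor $\zeta^{-1/2}$ in the third equation. Since $q\ge\Delta$, we obtain

$$\begin{aligned}
\tfrac12\,dL/dt&\le-\alpha q(V-C)\|Y\|^2-F\Delta_n\|U\|^2-\Delta_n\|S\|^2+K\eta(\|Y\|+\|U\|+\|S\|)\\
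&\le-c(\|Y\|^2+\|U\|^2+\|S\|^2)+K\eta^2.
\end{aligned}$$

Choose a small constant $\lambda>0$, and then take $n$ large. The positive definite form $\|X\|^2+\lambda L$ has derivative at most $-c\|\Xi\|^2$, and it is itself at most $K\|\Xi\|^2$. All eigenvalues of (25) thus have real parts below a fixed negative number, which proves asymptotic stability. ∎

**Proof of Note 2.** Take an antisymmetric $\Xi\ne0$ with $\Xi\mathbf 1=0$. Its diagonal and its column sums vanish. The coefficients listed before (26) and (27) depend only on which indices coincide. Consequently $\delta m=0$, and both $\delta G$ and $\Lambda$ are exact scalar multiples of $\Xi$. In particular, $\delta\Sigma=0$. The multiplier in $\delta G$ is $C+O(1/n)$, and $\Xi H=\Sigma_\perp\Xi$. So $\Xi$ is an eigenvector of (25), with eigenvalue $C-V+O(1/n)$. ∎

**Proof of Corollary 1.** As $\tau\to\infty$, equation (10) gives $\zeta_\tau\sim\Delta/\tau$. Now use (11), (23) and $\Delta=\alpha(V-C)$. ∎

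**Proof of Theorem 4.** *Part 1.* Here $\alpha_i^4=(3+\kappa_i)/15$, and the left side of (3) is $-4\alpha_i^2(3+\kappa_i)<0$. Put $b_i=\alpha_iF_i=(3+\kappa_i)^2/15$. The diagonal elements of (4) are

$$-\alpha_2^2(\kappa_2+3b_1)\qquad\text{and}\qquad-\alpha_1^2(\kappa_1+3b_2),$$

and both are negative. The determinant is

$$\alpha_1^2\alpha_2^2(\kappa_1\kappa_2+3b_1\kappa_1+3b_2\kappa_2)=\alpha_1^2\alpha_2^2\left(\tfrac{18}5\epsilon^7+O(\epsilon^8)\right)>0.$$

Only even moments enter, so symmetrizing the sources does not change these conditions.

*Part 2.* Suppose that $Z$ is stationary, has nonzero columns, and that $\rho=\hat z_1^T\hat z_2$ satisfies $|\rho|\le1-\delta$. The error constants below may depend on $\delta$. We have

$$G_{ij}=3r_j^2z_{ij}+\kappa_iz_{ij}^3. \tag{29}$$

Let $\hat G,\hat H$ be the values of $G,H$ at $\hat Z$, and put $t_j=r_j^4$. By homogeneity, stationarity becomes

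$$\mathrm{diag}(t_1,t_2)\hat H=\hat Z^{-1}\hat G=3I+O(\epsilon^4). \tag{30}$$

Up to $O(\epsilon^4)$, the only moment in $\hat H$ that differs from its Gaussian value is $E\{u_1^3u_2^3\}=\epsilon^2$. Hence $\hat H_{jj}=15+O(\epsilon^2)$ and $\hat H_{12}=9\rho+6\rho^3+O(\epsilon^2)$. Equation (30) gives $t_j=1/5+O(\epsilon^2)$ and $\rho=O(\epsilon^2)$.

After a possible change of sign of $z_2$, the columns have polar angles $\varphi+\omega$ and $\varphi+\pi/2-\omega$, with $\omega=O(\epsilon^2)$. Write $S_\varphi=\sin2\varphi$ and $C_\varphi=\cos2\varphi$. For $\omega=0$, the product of the two normalized outputs is $C_\varphi u_1u_2+\frac12S_\varphi(u_2^2-u_1^2)$. Extracting the coefficients of $u_1^3u_2^3$ gives, with errors $O(\epsilon^4)$,

$$\hat H_{11}\approx15+\tfrac52\epsilon^2S_\varphi^3,\qquad\hat H_{22}\approx15-\tfrac52\epsilon^2S_\varphi^3,\qquad\hat H_{12}\approx18\omega+\epsilon^2\left(C_\varphi^3-\tfrac32C_\varphi S_\varphi^2\right).$$

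Substitution in (30) gives, with the same errors,

$$t_1-t_2\approx-\frac{\epsilon^2}{15}S_\varphi^3,\qquad\omega\approx-\frac{\epsilon^2}{18}\left(C_\varphi^3-\tfrac32C_\varphi S_\varphi^2\right). \tag{31}$$

At a stationary point, $GZ^T=ZHZ^T$ is symmetric. By (29), this means

$$\kappa_1\sum_jz_{1j}^3z_{2j}=\kappa_2\sum_jz_{2j}^3z_{1j}.$$

Inserting (13) and dividing by $\epsilon^4/2$, we obtain

$$t_1\sin(2\varphi+2\omega)-t_2\sin(2\varphi-2\omega)=O(\epsilon^3). \tag{32}$$

But by (31), the left side equals

$$(t_1-t_2)S_\varphi+\tfrac45\omega C_\varphi+O(\epsilon^4)=-\frac{\epsilon^2}{45}\left(3S_\varphi^4-3S_\varphi^2C_\varphi^2+2C_\varphi^4\right)+O(\epsilon^4).$$

The expression in parentheses is $8S_\varphi^4-7S_\varphi^2+2\ge15/32$. This contradicts (32) for small $\epsilon$.

*Part 3.* For $\epsilon=0$, put $p=z_1^Tz_2$. Equation (2) reads

$$dZ/dt=Z(\mathrm{diag}(3r_1^2,3r_2^2)-H),\qquad H_{jj}=15r_j^6,\quad H_{12}=9r_1^2r_2^2p+6p^3.$$

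Let $\alpha^4=1/5$. The multiples of orthogonal matrices by $\alpha$ form two circles of stationary points. In the transverse coordinates $(r_1^2,r_2^2,p)$, the eigenvalues are $-12\alpha^2$, $-12\alpha^2$ and $-18\alpha^6$. So both circles are normally attracting.

By Fenichel's theorem [4], a compact normally attracting invariant manifold persists under small $C^1$ perturbations of the vector field. The perturbed manifold is $C^1$-close to the original and attracts a fixed neighborhood of it. For small $\epsilon$ we thus have two attracting invariant circles. By Part 2 they contain no stationary points. Each is therefore a periodic orbit, along which $\varphi$ makes a full turn.

Finally, for $\epsilon=0$ a solution starting at an orthogonal matrix is $r(t)Z(0)$, where $dr/dt=3r^3-15r^7$. So $r(t)\to\alpha$. By compactness and continuous dependence, for small $\epsilon$ every solution with an orthogonal initial value enters one of the two attracting neighborhoods. ∎
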